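\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\calE{\mathcal{E}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\bg{\mathbf{g}}
\def\bmm{\mathbf{m}}
\def\bR{\mathbf{R}}
\def\bT{\mathbf{T}}
\def\bW{\mathbf{W}}
\def\bZ{\mathbf{Z}}
\def\tr{\mathsf{tr}}
\def\cov{\mathsf{Cov}}
\def\moe{\text{\tiny\sffamily MOE}}
\def\grid{\text{\tiny\sffamily grid}}
\def\tilde{\widetilde}
\def\hat{\widehat}
\def\eps{\varepsilon}

\begin{document}

\title{A Short Proof for MOE-powered Inference by Gaussian Averaging}
\author{Claude}
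\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction-powered inference can draw on several predictors at once through a mixture of experts (MOE) whose weights minimize a sample variance. For general M-estimation, Gu, Kong and Xia obtained a linear expansion of the resulting estimating function and a bound on the coverage error of its confidence set. We give a short proof of their theorem. It rests on one maximal inequality, which follows from the triangle inequality, a Gaussian integral and Cauchy--Schwarz. No symmetrization, covering numbers, entropy integral, peeling or Talagrand inequality is needed, and the only result quoted in the proof is the classical Berry--Esseen theorem. The error bounds improve as well: the cost of estimating the weights no longer depends on the dimension of the target or on the diameter of the weight set. We also make explicit two regularity conditions that the original proof uses tacitly, and show that neither can be omitted.
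\end{abstract}

\noindent{\it Keywords:} Prediction-powered Inference, M-estimation, Maximal Inequality, Coverage Error.

\section{Introduction}\label{sec:intro}

Prediction-powered inference (PPI; \citealp{ppi}) combines $n$ labelled observations with $N\gg n$ unlabelled ones. A predictor fills in the missing responses, and the labelled sample corrects the bias that this creates. Since the gain in precision depends on the predictor, it is natural to tune the predictor from data. \citet{ppipp} tune a scalar weight, while \citet{sada} and \citet{multippi} combine several predictors. \citet{gkx} consider a general, possibly nonlinear, mixture of experts $F_\beta$ with $\beta\in\RR^q$, and choose the weight $\hat\beta_n$ that minimizes the sample variance of the correction. Their main result, Theorem~1 of that paper, says that inference may proceed as if the oracle weight $\beta_\ast$ were known, up to explicit errors.

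The difficulty is that $\hat\beta_n$ and the correction are computed from the same observations, so fluctuations must be controlled uniformly in $\beta$. \citet{gkx} split the sample variance into several terms and bound a local empirical process by symmetrization, Dudley's entropy integral and Bousquet's version of Talagrand's inequality. They then make the bound uniform over dyadic radii, invoke a vector-valued version of the same argument, and treat the covariance estimate by the matrix Bernstein inequality. We know of no other proof of the theorem. Chaining followed by peeling is also the usual route to such rates for other nonconvex problems; see \citet{schotz} and \citet{zei}. A union bound over a single net is easier but loses a logarithm \citep[Remark~3]{zei}. Here it would give $q\log n$ where the theorem has $q+\log n$. This leads to the question: \emph{can the full rate be reached without discretizing the weights at all?}

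We answer it by bounding the exponential moment of a supremum with a quadratic penalty. Such penalties are well established \citep{kimpollard,offset}. The closest earlier work is that of \citet{gs} and \citet{spokoiny} on exponential moments of penalized random fields. \citet{gs} control the global supremum by an integral of local maxima, and we borrow this idea; bounding suprema by integrals goes back at least to \citet{grr}. In their argument, each local maximum still requires a sum of entropies over all scales. A different way around classical chaining is the general sub-Gaussian comparison theorem of \citet{kca}, which is proved through Bayesian estimation and mutual information.

The new step in this paper is that the local maxima need not be estimated. Under a Gaussian weight, the local term is the square root of the original penalized supremum, taken at another centre and another scale. The worst-case expectation $A$ therefore satisfies $A\le 12^{q/2}\sqrt{2A}$, which bounds $A$ at once. We use the resulting inequality twice. Applied to the sample variance, it locates $\hat\beta_n$. Applied to the estimating function, whose mean does not depend on $\beta$, it bounds the remainder. Neither function has to be decomposed.

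One qualification is needed. Read literally, the hypotheses printed in \citet{gkx} allow the imputed gradient to have heavy tails and the oracle variance to vanish, and the conclusions can then fail. The original proof tacitly excludes both cases. We record the two conditions as Assumption~\ref{ass:tacit}, and also give a form of the theorem that shows what holds without them.

Section~\ref{sec:m-est} sets up the problem and states the results. Section~\ref{sec:examples} shows why the two conditions are needed, and Section~\ref{sec:discuss} comments on the scope of the argument. Complete proofs are in the Appendix.

\section{M-Estimation with an Estimated Mixture}\label{sec:m-est}

\subsection{Rectified gradient and oracle MOE}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be copies of $(X,Y)\in\calX\times\calY$ and let $\tilde X_1,\dots,\tilde X_N$ be copies of $X$, all mutually independent. Write $\bg_\theta(x,y)\in\RR^p$ for the gradient of a loss with respect to $\theta\in\Theta$, with $\bg_\theta(X,Y)$ integrable. The target is any $\theta_\ast$ satisfying $\EE\bg_{\theta_\ast}(X,Y)=0$. The candidate mixtures are fixed functions $F_\beta$ indexed by $\beta\in\calB\subset\RR^q$. All norms are Euclidean. The objects defined next depend on $\theta$, which we leave out of the notation.

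Put $\bmm(\beta,x,y):=\bg_\theta(x,y)-\bg_\theta(x,F_\beta(x))$ and $\bmm_i(\beta):=\bmm(\beta,X_i,Y_i)$. The estimating function is the imputed gradient plus the rectifier,
\begin{equation}\label{eq:T}
\bT(\beta):=\frac1N\sum_{j=1}^N\bg_\theta\big(\tilde X_j,F_\beta(\tilde X_j)\big)+\frac1n\sum_{i=1}^n\bmm_i(\beta),
\end{equation}
written $\tilde\bg_{\theta,\beta}+\hat{\mathbf\Delta}_{\theta,\beta}$ in \citet{gkx}. Note that $\EE\bT(\beta)=\EE\bg_\theta(X,Y)$ for every $\beta$. Let $\bW(\beta):=\cov(\bmm_1(\beta))$. We write the usual unbiased sample covariance in its pairwise form, as in \citet{mp}:
\begin{equation}\label{eq:W}
\hat\bW(\beta)=\frac1{n(n-1)}\sum_{i<j}\big(\bmm_i(\beta)-\bmm_j(\beta)\big)\big(\bmm_i(\beta)-\bmm_j(\beta)\big)^\top .
\end{equation}
The oracle weight $\beta_\ast$ minimizes $Q(\beta):=\tr\,\bW(\beta)$ over $\calB$, and $\hat\beta_n$ is any measurable minimizer of $Q_n(\beta):=\tr\,\hat\bW(\beta)$ over $\calB$.

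\begin{assumption}\label{ass:main}
The set $\calB$ is convex and compact, with fixed diameter $D>0$. There are constants $U,\tau_0,\tau_1>0$ such that, for all $\theta\in\Theta$, $(x,y)\in\calX\times\calY$ and $\beta,\beta'\in\calB$,
\begin{itemize}
\item[(a)] $\|\bmm(\beta,x,y)\|\le U$;
\item[(b)] $\|\bmm(\beta,x,y)-\bmm(\beta',x,y)\|\le\tau_1\|\beta-\beta'\|$;
\item[(c)] $Q(\beta)-Q(\beta_\ast)\ge\tau_0\|\beta-\beta_\ast\|^2$.
\end{itemize}
\end{assumption}

This is Assumption~1 of \citet{gkx}, together with their standing convention that $\calB$ is convex. They also require two continuous derivatives in $\beta$, which we do not use. From now on, $C$ and $C'$ denote positive constants depending only on $U,\tau_0,\tau_1$, and $C$ may change from line to line.

\subsection{A penalized maximal inequality}

The first lemma is the bounded differences inequality for vectors. It is known, and the method of proof is that of \citet{pinelis}; we include the few lines it takes.

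\begin{lemma}\label{lem:bd}
Let $V\in\RR^p$ be a function of finitely many independent variables. Suppose that changing the $i$-th variable moves $V$ by at most $c_i$. Then, for every $\lambda>0$,
$$
\EE e^{\lambda\|V-\EE V\|}\le2\exp\Big(\frac{\lambda^2}{2}\sum_ic_i^2\Big).
$$
\end{lemma}

The second lemma turns such a bound for each pair of weights into a bound for all weights at once.

\begin{lemma}\label{lem:max}
Let $\calB\subset\RR^q$ be closed and convex, and let $G:\calB\to\RR^p$ be a random function whose paths share a finite, nonrandom Lipschitz constant. Suppose that, for some $v>0$,
\begin{equation}\label{eq:incr}
\EE e^{\lambda\|G(a)-G(b)\|}\le2e^{\lambda^2v^2\|a-b\|^2/2}\qquad\text{for all }a,b\in\calB,\ \lambda>0.
\end{equation}
Then, for every $b\in\calB$ and $\lambda>0$,
\begin{equation}\label{eq:max}
\EE\sup_{a\in\calB}\exp\Big\{\lambda\|G(a)-G(b)\|-4\lambda^2v^2\|a-b\|^2\Big\}\le2\cdot12^q.
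\end{equation}
In particular, for each such $b$ and $\lambda$, with probability at least $1-2n^{-3}$,
\begin{equation}\label{eq:offset}
\|G(a)-G(b)\|\le4\lambda v^2\|a-b\|^2+\frac{3(q+\log n)}{\lambda}\qquad\text{for all }a\in\calB.
\end{equation}
\end{lemma}

Because (\ref{eq:offset}) holds at every distance from $b$, we may substitute $a=\hat\beta_n$ without first localizing it. The choices $G=Q_n-Q$ and $G=\bT$ give the following two bounds.

\begin{lemma}\label{lem:beta}
Under Assumption~\ref{ass:main}, let $N\ge n\ge2$ and fix $\theta\in\Theta$. With probability at least $1-4n^{-3}$,
$$
\|\hat\beta_n-\beta_\ast\|^2\le C\,\frac{q+\log n}{n}\qquad\text{and}\qquad\|\bT(\hat\beta_n)-\bT(\beta_\ast)\|\le C\,\frac{q+\log n}{n}.
$$
\end{lemma}

\subsection{Linear expansion and coverage}

Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. For $\alpha\in(0,1)$ and a grid $\Theta_\grid\subset\Theta$, the MOE-powered confidence set is
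$$
\calC_\alpha^\moe:=\Big\{\theta\in\Theta_\grid:\ |\bT_s(\hat\beta_n)|\le z_{\alpha/(2p)}\sqrt{\hat\bW_{ss}(\hat\beta_n)/n}\ \text{ for all }s\in[p]\Big\},
$$
where $\hat\beta_n$ is refitted at each $\theta$. Let $\zeta(x):=\bg_\theta(x,F_{\beta_\ast}(x))-\EE\bg_\theta(X,F_{\beta_\ast}(X))$ be the centred imputed gradient, and set
$$
\bZ_n:=\frac1{\sqrt n}\sum_{i=1}^n\big(\bmm_i(\beta_\ast)-\EE\bmm_i(\beta_\ast)\big),\qquad\tilde\bZ_N:=\frac1{\sqrt N}\sum_{j=1}^N\zeta(\tilde X_j).
$$
Finally, let $\sigma^2:=\min_{s\in[p]}\bW_{ss}(\beta_\ast)$, evaluated at $\theta=\theta_\ast$.

\begin{assumption}\label{ass:tacit}
There are constants $\kappa,c_0>0$ such that
\begin{itemize}
\item[(a)] $\EE\exp(|\zeta_s(X)|/\kappa)\le2$ for all $s\in[p]$, at the value of $\theta$ under consideration;
\item[(b)] $\sigma^2\ge c_0/p$.
\end{itemize}
\end{assumption}

Both conditions enter in Step~2 of the proof of Theorem~1 in \citet{gkx}. That step applies Bernstein's inequality to $\tilde\bZ_N$, and (a) is Bernstein's condition; it holds for bounded or sub-Gaussian coordinates. The same step divides by $\bW_{ss}(\beta_\ast)^{1/2}$ and absorbs this factor into constants. Condition (b) asks for less than a constant lower bound.

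As in \citet{gkx}, a random vector is $\tilde O_p(a_n)$ if its norm exceeds some constant multiple of $a_n$ with probability $O(n^{-2})$. Their theorem reads as follows.

\begin{theorem}[M-estimation; \citealp{gkx}]\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:tacit}(a) hold. Let $n\ge C_1p^2(q^2+\log^2(Dn))$ and $N\ge C_1pn\log n$, with $C_1$ a large constant. For each $\theta\in\Theta$,
\begin{equation}\label{eq:main-exp}
\sqrt n\big(\bT(\hat\beta_n)-\EE\bg_\theta(X,Y)\big)=\bZ_n+\tilde O_p\bigg(\frac{p(q+\log(Dn))}{\sqrt n}+\sqrt{\frac{pn\log n}{N}}\bigg).
\end{equation}
If, in addition, Assumption~\ref{ass:tacit}(b) holds, $\theta_\ast\in\Theta_\grid$, $n\ge C_2p^4(q^2+\log^2(Dn))$ and $N\ge C_2p^3n\log n$, with $C_2$ a large constant, then
\begin{equation}\label{eq:main-cov}
\PP(\theta_\ast\in\calC_\alpha^\moe)\ge1-\alpha-O\bigg(\frac{p^2(q+\log(Dn))}{\sqrt n}+\sqrt{\frac{p^3n\log n}{N}}\bigg).
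\end{equation}
\end{theorem}

Our argument gives the sharper statement below, from which Theorem~\ref{thm:main} follows in a few lines.

\begin{theorem}[M-estimation, sharper form]\label{thm:sharp}
Let Assumption~\ref{ass:main} hold and $N\ge n\ge2$. For each $\theta\in\Theta$,
\begin{equation}\label{eq:sharp-exp}
\sqrt n\big(\bT(\hat\beta_n)-\EE\bg_\theta(X,Y)\big)=\bZ_n+\sqrt{\frac nN}\,\tilde\bZ_N+\bR,
\end{equation}
where $\|\bR\|\le C(q+\log n)/\sqrt n$ with probability at least $1-4n^{-3}$. If $\theta_\ast\in\Theta_\grid$ and $\sigma>0$, then, with $\zeta$ evaluated at $\theta_\ast$,
\begin{equation}\label{eq:sharp-cov}
\PP(\theta_\ast\in\calC_\alpha^\moe)\ge1-\alpha-\frac1{\sigma^2}\bigg(\frac{Cp(q+\log n)}{\sqrt n}+\frac nN\,\EE\|\zeta(X)\|^2\bigg).
\end{equation}
\end{theorem}

\begin{remark}
The bound on $\bR$ involves neither $p$ nor $D$, and it does not use Assumption~\ref{ass:tacit}. Hence (\ref{eq:main-exp}) holds if and only if the i.i.d.\ sum $\sqrt{n/N}\,\tilde\bZ_N$ obeys the remainder bound stated there. In this sense (\ref{eq:sharp-exp}) covers every case in which the original expansion is true. For coverage, two moments of the imputed gradient suffice, and the unlabelled data contribute an error linear in $n/N$ instead of one of order $\sqrt{n\log n/N}$.
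\end{remark}

\section{Examples}\label{sec:examples}

One model shows that neither part of Assumption~\ref{ass:tacit} can simply be dropped. Let $p=q=1$ and $X=(\eps,\xi)\in\{-1,1\}\times\RR$. Here $\eps$ is a uniform sign, and $\xi$ is an independent symmetric variable with a density and finite variance. Take $Y=\eps/2$, $\calY=\calB=[-1,1]$, $F_\beta(x)=\beta x_1$ and the loss $(\theta-y-x_2)^2/2$. Then
$$
\theta_\ast=0,\qquad\bmm(\beta,x,y)=\beta x_1-y,\qquad Q(\beta)=(\beta-1/2)^2.
$$
Thus Assumption~\ref{ass:main} holds, and $\bmm$ is smooth in $\beta$. We also have $\bZ_n=0$ and $\hat\bW(\hat\beta_n)=0$. Unless all $n$ labelled signs agree, which has probability $2^{1-n}$, we have $\hat\beta_n=\beta_\ast=1/2$.

\subsection{Vanishing oracle variance}

Let $\xi$ be uniform on $[-1,1]$, so that Assumption~\ref{ass:tacit}(a) holds. The set $\calC_\alpha^\moe$ contains $\theta_\ast$ only if $\bT(\hat\beta_n)=0$. This event has probability zero, because the unlabelled average of $\xi$ has a density and is independent of the other terms. The coverage is therefore zero for all $n$ and $N$, and (\ref{eq:main-cov}) fails.

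\subsection{Heavy-tailed imputed gradient}

Let $\PP(|\xi|>t)=(1+t)^{-3}$ and $N=\lceil C_1n\log n\rceil$. The rate in (\ref{eq:main-exp}) is then bounded. Outside an event of probability $2^{1-n}$, the remainder equals $(\sqrt n/N)\sum_j\zeta(\tilde X_j)$. Independent symmetric variables $\eta_j$ satisfy $\PP(|\sum_j\eta_j|>t)\ge\frac12\PP(\max_j|\eta_j|>t)$ \citep[Section~V.5]{feller}. Take $t=MN/\sqrt n$ for any fixed $M>0$. The remainder then exceeds $M$ in absolute value with probability at least of order $Nt^{-3}\asymp n^{-1/2}\log^{-2}n$. This is not $O(n^{-2})$, so (\ref{eq:main-exp}) fails.

\section{Discussions}\label{sec:discuss}

All the uniformity in $\beta$ that MOE-powered M-estimation requires is contained in Lemma~\ref{lem:max}. In its proof, the passage from $\lambda$ to $2\lambda$ plays the role that a finer net plays in chaining. It is made only once, because the hypothesis (\ref{eq:incr}) looks the same at every centre and every scale. The dimension $q$ enters only through a ratio of two Gaussian integrals.

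The argument uses no structure of $F_\beta$ beyond Assumption~\ref{ass:main}. It therefore covers covariate-dependent weights with finitely many parameters whenever that assumption holds. It does not cover nonparametric weight functions, since it integrates against Lebesgue measure on $\RR^q$. We have not revisited the enlarged confidence set or the model-specific theorems of \citet{gkx}, which are separate results.

\appendix

\section{Proofs of the Lemmas and Theorems}

Throughout the Appendix, $r:=q+\log n\ge1$.

\subsection{Proof of Lemma~\ref{lem:bd}}

By scaling, take $\lambda=1$. Let $x$ be a fixed vector and $\eta$ a centred random vector with $\|\eta\|\le c$. Then $\|x+\eta\|^2\le\|x\|^2+2\langle x,\eta\rangle+c^2$. The right side lies in the interval with endpoints $(\|x\|\pm c)^2$, and its mean is the midpoint. The function $\cosh\sqrt u=\sum_ku^k/(2k)!$ is increasing and convex on $[0,\infty)$, so
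$$
\EE\cosh\|x+\eta\|\le\frac{\cosh(\|x\|+c)+\cosh(\|x\|-c)}{2}=\cosh\|x\|\cosh c\le e^{c^2/2}\cosh\|x\|.
$$
Reveal the variables one at a time. The conditional expectations of $V-\EE V$ form a martingale that starts at zero, and by independence its $i$-th increment has norm at most $c_i$. Applying the last display conditionally at each step gives $\EE\cosh\|V-\EE V\|\le\exp(\sum_ic_i^2/2)$. The lemma follows from $e^u\le2\cosh u$.\qed

\subsection{Proof of Lemma~\ref{lem:max}}

By scaling, take $v=1$. The nearest-point projection onto $\calB$ is $1$-Lipschitz and fixes $\calB$. Composing $G$ with it preserves the hypotheses, so we may assume $\calB=\RR^q$. Define
$$
H_\lambda(a,b):=\lambda\|G(a)-G(b)\|-4\lambda^2\|a-b\|^2,\qquad M_\lambda(b):=\sup_ae^{H_\lambda(a,b)},\qquad A:=\sup_{\lambda>0,\ b}\EE M_\lambda(b).
$$
The supremum over $a$ may be restricted to rational points, so $M_\lambda(b)$ is jointly measurable in $b$ and the sample point. If the paths are $L$-Lipschitz, then $H_\lambda\le\sup_u(Lu-4u^2)=L^2/16$. Hence $A<\infty$.

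For any third point $c$, the triangle inequality and $\|c-b\|^2\le2\|a-b\|^2+2\|a-c\|^2$ give
$$
H_\lambda(a,b)-12\lambda^2\|a-c\|^2\le\tfrac12H_{2\lambda}(a,c)+\lambda\|G(c)-G(b)\|-2\lambda^2\|c-b\|^2.
$$
Exponentiate, bound $e^{H_{2\lambda}(a,c)}$ by $M_{2\lambda}(c)$, and integrate over $c\in\RR^q$. The Gaussian integral on the left does not depend on $a$. Taking the supremum over $a$ therefore yields
$$
\Big(\frac{\pi}{12\lambda^2}\Big)^{q/2}M_\lambda(b)\le\int_{\RR^q}M_{2\lambda}(c)^{1/2}\,e^{\lambda\|G(c)-G(b)\|}\,e^{-2\lambda^2\|c-b\|^2}\,dc.
$$
By Cauchy--Schwarz and (\ref{eq:incr}) at $2\lambda$, the integrand has expectation at most $\sqrt{2A}\,e^{-\lambda^2\|c-b\|^2}$. This bound integrates to $\sqrt{2A}\,(\pi/\lambda^2)^{q/2}$. Thus $\EE M_\lambda(b)\le12^{q/2}\sqrt{2A}$ for all $\lambda$ and $b$, that is,
$$
A\le12^{q/2}\sqrt{2A}.
$$
Since $A$ is finite, $A\le2\cdot12^q$, which proves (\ref{eq:max}). Markov's inequality at the level $e^{3r}\ge12^qn^3$ gives (\ref{eq:offset}).\qed

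\subsection{Proof of Lemma~\ref{lem:beta}}

\noindent{\it Step 1: the weight.}
By (\ref{eq:W}), $n(n-1)Q_n(\beta)$ is the sum over $i<j$ of $\|\bmm_i(\beta)-\bmm_j(\beta)\|^2$. Each term is the square of a $2\tau_1$-Lipschitz function with values in $[0,2U]$, so it is $8U\tau_1$-Lipschitz. One observation enters $n-1$ terms. Changing it therefore moves $Q_n(a)-Q_n(b)$ by at most $16U\tau_1\|a-b\|/n$.

Since $\EE Q_n=Q$, Lemma~\ref{lem:bd} shows that $G=Q_n-Q$ satisfies the hypotheses of Lemma~\ref{lem:max} with $v^2=256U^2\tau_1^2/n$. Use Assumption~\ref{ass:main}(c), then $Q_n(\hat\beta_n)\le Q_n(\beta_\ast)$, and then (\ref{eq:offset}) with $b=\beta_\ast$ and $\lambda=\tau_0/(8v^2)$. With probability at least $1-2n^{-3}$,
$$
\tau_0\|\hat\beta_n-\beta_\ast\|^2\le Q(\hat\beta_n)-Q(\beta_\ast)\le G(\beta_\ast)-G(\hat\beta_n)\le\frac{\tau_0}{2}\|\hat\beta_n-\beta_\ast\|^2+\frac{24v^2r}{\tau_0}.
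$$
Hence $\|\hat\beta_n-\beta_\ast\|^2\le48v^2r/\tau_0^2=Cr/n$.

\medskip
\noindent{\it Step 2: the estimating function.}
For any fixed $y$, we have $\bg_\theta(x,F_\beta(x))=\bg_\theta(x,y)-\bmm(\beta,x,y)$. So every summand in (\ref{eq:T}) is $\tau_1$-Lipschitz in $\beta$. The difference $\bT(a)-\bT(b)$ has mean zero. It moves by at most $2\tau_1\|a-b\|/n$ when a labelled observation is changed, and by at most $2\tau_1\|a-b\|/N$ when an unlabelled one is changed.

By Lemma~\ref{lem:bd} and $N\ge n$, the function $G=\bT$ satisfies the hypotheses of Lemma~\ref{lem:max} with $v^2=8\tau_1^2/n$. Apply (\ref{eq:offset}) with $b=\beta_\ast$ and $\lambda=n$. With probability at least $1-2n^{-3}$,
$$
\|\bT(\hat\beta_n)-\bT(\beta_\ast)\|\le32\tau_1^2\|\hat\beta_n-\beta_\ast\|^2+\frac{3r}{n}.
$$
Inserting the bound of Step~1 finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

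\noindent{\it Step 1: expansion.}
By (\ref{eq:T}), equation (\ref{eq:sharp-exp}) is an identity with $\bR=\sqrt n\,(\bT(\hat\beta_n)-\bT(\beta_\ast))$. Lemma~\ref{lem:beta} gives the bound on $\bR$.

\medskip
\noindent{\it Step 2: variance estimate.}
Take $\theta=\theta_\ast$ and fix $s\in[p]$. Write $\sigma_s^2:=\bW_{ss}(\beta_\ast)$ and $\hat\sigma_s^2:=\hat\bW_{ss}(\hat\beta_n)$. As in the proof of Lemma~\ref{lem:beta}, the $(s,s)$ entry of each summand in (\ref{eq:W}) lies in $[0,4U^2]$ and is $8U\tau_1$-Lipschitz. So $\hat\bW_{ss}$ is $4U\tau_1$-Lipschitz in $\beta$, and one observation moves $\hat\bW_{ss}(\beta_\ast)$ by at most $4U^2/n$. By Lemma~\ref{lem:bd} with $\lambda=\sqrt n$ and Markov's inequality,
$$
|\hat\sigma_s^2-\sigma_s^2|\le4U\tau_1\|\hat\beta_n-\beta_\ast\|+\frac{8U^4+3\log n}{\sqrt n}
$$
with probability at least $1-2n^{-3}$. Now use Lemma~\ref{lem:beta}, together with $|\hat\sigma_s-\sigma_s|\le|\hat\sigma_s^2-\sigma_s^2|/\sigma_s$ and $\sigma\le\sigma_s\le U$. For a suitable $C'$, there is an event $\calE_s$ with $\PP(\calE_s)\ge1-6n^{-3}$ on which
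\begin{equation}\label{eq:rho}
|\bR_s|\le\rho\sigma_s\quad\text{and}\quad\hat\sigma_s\ge(1-\rho)\sigma_s,\qquad\text{where }\rho:=\frac{C'r}{\sigma^2\sqrt n}.
\end{equation}
We may assume $\rho\le1/2$, since otherwise (\ref{eq:sharp-cov}) is trivial for $C\ge2C'$.

\medskip
\noindent{\it Step 3: coverage.}
Put $z:=z_{\alpha/(2p)}>0$, $S:=(\bZ_n)_s/\sigma_s$ and $V:=\sqrt{n/N}\,(\tilde\bZ_N)_s/\sigma_s$. Recall that $\EE\bg_{\theta_\ast}(X,Y)=0$. If $\calE_s$ occurs and $\theta_\ast$ violates the $s$-th constraint in $\calC_\alpha^\moe$, then (\ref{eq:sharp-exp}) and (\ref{eq:rho}) force
$$
|S+V|>u:=(1-\rho)z-\rho.
$$

The Berry--Esseen theorem \citep[Section~XVI.5]{feller} states that, for i.i.d.\ variables $\eta_i$ with mean zero and variance one,
$$
\sup_t\Big|\PP\Big(n^{-1/2}\sum_{i=1}^n\eta_i\le t\Big)-\Phi(t)\Big|\le\frac{3\,\EE|\eta_1|^3}{\sqrt n}.
$$
For $S$ and $-S$ we have $\EE|\eta_1|^3\le2U/\sigma$, so this error is at most $C\rho$. Since $V$ is independent of $S$, conditioning on $V$ gives
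$$
\PP(|S+V|>u)\le\EE\big[\Phi(-u+V)+\Phi(-u-V)\big]+C\rho\le2\Phi(-u)+\EE V^2+C\rho.
$$
The last step is Taylor's formula with $|\Phi''|\le1$; the linear terms cancel. Also, because $\rho\le1/2$,
$$
\Phi(-u)-\Phi(-z)\le\rho\,\Phi'(0)+\rho z\,\Phi'(z/2)\le\rho.
$$
Finally, $2\Phi(-z)=\alpha/p$ and $\PP(\calE_s^{\rm c})\le6n^{-3}\le C\rho$. The $s$-th constraint is therefore violated with probability at most
$$
\frac\alpha p+C\rho+\frac nN\cdot\frac{\EE\zeta_s(X)^2}{\sigma^2}.
$$
Summing over $s\in[p]$ proves (\ref{eq:sharp-cov}).\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The sample size conditions give $N\ge n\ge\max(p,3)$ and $N\ge3\log n$. As $D$ is fixed, we may take $n\ge D^{-2}$, so that $r\le2(q+\log(Dn))$.

For $|\mu|\le1/\kappa$, expanding the exponential and using Assumption~\ref{ass:tacit}(a) gives
$$
\EE e^{\mu\zeta_s(X)}\le1+\mu^2\kappa^2\,\EE\big(e^{|\zeta_s(X)|/\kappa}-1\big)\le e^{\mu^2\kappa^2}.
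$$
Markov's inequality with $\mu=\pm\kappa^{-1}\sqrt{t/N}$ then yields $\PP\big(|(\tilde\bZ_N)_s|>2\kappa\sqrt t\big)\le2e^{-t}$ for $0<t\le N$. Take $t=3\log n$ and sum over the $p\le n$ coordinates. We obtain $\|\tilde\bZ_N\|\le2\kappa\sqrt{3p\log n}$ with probability at least $1-2n^{-2}$. Hence (\ref{eq:sharp-exp}) implies (\ref{eq:main-exp}).

Assumption~\ref{ass:tacit} also gives $\EE\|\zeta(X)\|^2\le2p\kappa^2$ and $\sigma^{-2}\le p/c_0$. The error in (\ref{eq:sharp-cov}) is therefore $O(p^2r/\sqrt n+p^2n/N)$. Since $p^2n/N\le1$, we have $p^2n/N\le\sqrt{p^3n\log n/N}$, and (\ref{eq:main-cov}) follows.\qed

\end{document}
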